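# The Cost of Dimension Estimation in Random Connection Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Serra and Mandjes estimate the intrinsic dimension of a data set from a few rows of two adjacency matrices, at scales $\epsilon$ and $2\epsilon$. We determine how many entries of these matrices any estimator has to read. For $n$ points on a flat torus of dimension at most $d$, with connection probability $p$ at the larger scale, the answer is
$$\min\Big\{\frac{2^d}{p},\ \frac1{p\sqrt{w_d}}+\frac1{np^2w_d}\Big\},\qquad w_d\asymp d^{-1/2}(3/4)^{d/2},$$
up to absolute constants. If the entries are chosen in advance, the answer is $2^d/p$. Counting edges is therefore optimal among non-adaptive methods, while adaptivity lowers the base of the exponential from $2$ to $(4/3)^{1/4}\approx1.075$, and no further. We also find the optimal cost and sample size for a single matrix. For an unknown norm the base lies between $1.15$ and $1.64$, and for arbitrary distributions it is $2$.

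## 1 Introduction

Many data sets are recorded in far more variables than they have degrees of freedom. The number of degrees of freedom, or intrinsic dimension, is an input to most dimensionality reduction methods. When the observations are large objects, comparing two of them is expensive, and the natural cost of an estimator is the number of comparisons it makes.

Classical estimators use distances between observations; cf. Grassberger and Procaccia (1983) and Levina and Bickel (2004), and see Kim et al. (2019) for minimax bounds. Kleindessner and von Luxburg (2015) use only a nearest neighbour graph. Serra and Mandjes (2017) use two adjacency matrices, which record whether pairs of observations are within distance $\epsilon$ and $2\epsilon$. They read $O(n\log n)$ entries and take the binary logarithm of the ratio of the two edge counts. They argue that two scales are needed, and find numerically that their constants grow exponentially with the dimension.

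Atamanchuk et al. (2023) show that for the Euclidean metric one matrix is enough. Their estimator is the proportion of two-step paths that close into triangles. In fixed dimension it is consistent when $n^3p^2\to\infty$, where $p$ is the connection probability. They ask for the exact trade-off between edge density and the sample size needed to estimate a large dimension.

These results leave open whether the exponential growth is intrinsic, what the second matrix is worth, and whether it helps to choose comparisons in the light of earlier ones.

In this paper we answer these questions for locally flat Euclidean data, with upper and lower bounds that agree up to absolute constants. Every estimator that fixes its comparisons in advance needs of order $2^d/p$ of them, so the approach of Serra and Mandjes is optimal in its class. Given enough observations, two rounds of comparisons reduce the cost to $d^{1/4}(4/3)^{d/4}/p$. No amount of adaptivity does better, and the finer matrix is then of no use. We also answer the question of Atamanchuk et al. on the flat torus. Finally, we show that adaptivity gives an exponential saving for every norm, even an unknown one, and no saving for arbitrary distributions.

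Section 2 sets up the problem, and Section 3 explains the role of cycles. Section 4 describes the estimators. Section 5 gives a general lower bound, and Section 6 contains the main result. Section 7 treats unknown norms and arbitrary distributions, and Section 8 concludes. All proofs are in the Appendix.

## 2 Model, Notation, and Cost of an Estimator

Let $X_1,\dots,X_n$ be independent with distribution $F$ on a space with metric $r$. The *fine* matrix $\mathbf A_\epsilon$ has entries $\mathbf 1\{r(X_i,X_j)\le\epsilon\}$, $i\ne j$, and the *coarse* matrix is $\mathbf A_{2\epsilon}$. Their connection probabilities are $p_{\epsilon,1}$ and $p_{2\epsilon,1}$. We write $x\sim y$ if $r(x,y)\le2\epsilon$, and $B(x)=\{y:y\sim x\}$.

An estimator has *cost* $Q$ if it reads at most $Q$ entries. It may be randomised, and it may choose each entry after seeing the previous ones. It is *non-adaptive* if it chooses all entries before seeing any. Its *transcript* is the list of entries read, together with their values.

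Let $V_k$ be the volume of the Euclidean unit ball in $\mathbb R^k$. Fix an integer $d\ge2$ and a number
$$0<p\le V_d\,10^{-d}.\tag{1}$$
The class $\mathcal E(d,p)$ consists of the following models.

- The space is the Euclidean torus $\mathbb R^k/\mathbb Z^k$, for some $k\in\{1,\dots,d\}$.
- The scale is determined by $V_k(2\epsilon)^k=p$.
- The distribution has a density $1/2\le f\le2$ with $f(x)\le(1+\eta)f(y)$ whenever $x\sim y$. Here $\eta>0$ is a small absolute constant.

Since $V_{k+1}\le2V_k$, condition (1) says that $2\epsilon\le1/10$ in all these models. We have $p/2\le p_{2\epsilon,1}\le2p$, and $p_{2\epsilon,1}=p$ if $F$ is uniform.

An estimator *succeeds* on a class if it returns $k$ with probability at least $3/4$ in every model of the class. It may depend on $n$, $d$ and $p$. We write $\lambda=np$, which is the order of the mean coarse degree. Unless stated otherwise, $c$ and $C$ are positive absolute constants that may change between occurrences, and $\asymp$ means equality up to such constants.

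## 3 Role of Cycles in the Model

Call a model *regular* if $F\{B(x)\}=p$ for every $x$. Uniform distributions on tori and spheres are examples. In a regular model, integrating out leaves shows that a given forest with $K$ edges is present in the coarse graph with probability exactly $p^K$. The geometry only affects the probabilities of cycles. For $j\ge2$ define
$$\gamma_j=\mathbb P(X_1\sim X_{j+1}\mid X_1\sim X_2,\dots,X_j\sim X_{j+1}),\qquad\gamma=\max(\gamma_2,\gamma_3).$$
The operator on $L^2(F)$ with kernel $\mathbf 1\{x\sim y\}$ is self-adjoint, has norm $p$, and has $p$ as an eigenvalue. The trace of its $(j+1)$-th power is $p^j\gamma_j$. Hence
$$p\le\gamma_3,\qquad\gamma_j\le\gamma_3\quad(j\ge3),\qquad\gamma_j\le\gamma_5\quad(j\ge5).\tag{2}$$

For the uniform model of dimension $k$ in $\mathcal E(d,p)$, the number $\gamma_2$ is the clustering coefficient $w_k$. This is the probability that two independent uniform points of the unit ball are within distance one. By Lemma 3 of Atamanchuk et al. (2023) and Laplace's method,
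$$w_k=\frac32\cdot\frac{\int_{1/2}^1(1-t^2)^{(k-1)/2}\,dt}{\int_0^1(1-t^2)^{(k-1)/2}\,dt}=\{3+o(1)\}\sqrt{\frac2{\pi k}}\Big(\frac34\Big)^{(k+1)/2};\tag{3}$$
cf. Dall and Christensen (2002). The sequence is strictly decreasing and $w_{k+1}/w_k\to\sqrt3/2$. So these ratios stay away from $0$ and $1$, and it suffices to estimate $w_k$ to a fixed relative accuracy.

The following heuristic suggests the rates. Finding an edge costs about $1/p$ entries. A star with $K$ edges contains about $K^2/2$ two-step paths, so its first triangle appears when $K\approx w_d^{-1/2}$. Its first fine edge appears only when $K\approx2^d$. If the degrees are too small for such a star, $K$ edges supply about $K\lambda$ two-step paths, and one needs $K\approx1/(\lambda w_d)$.

## 4 Estimation of the Dimension from Few Entries

The *edge estimator* reads both matrices on the first $s$ points. It returns the integer nearest to the binary logarithm of the ratio of the coarse to the fine edge count. This is the estimator of Serra and Mandjes (2017), applied to a square block.

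The *triangle estimator* takes $m$ points as centres and $\ell$ other points as leaves. In a first round it reads the $m\ell$ coarse entries between centres and leaves. Let $\Lambda$ be the number of triples formed by a centre and two leaves adjacent to it. In a second round it reads the coarse entry between the two leaves of each such triple, and counts the number $T$ of triples that are triangles. It returns the $j$ that minimises $|\log(T/\Lambda)-\log w_j|$.

The ratio of triangles to paths is the statistic of Atamanchuk et al. (2023). What matters here is the shape of the block. For a large absolute constant $M$ we take
$$\ell=\min\Big\{\Big\lfloor\frac n2\Big\rfloor,\ \Big\lceil\frac M{p\sqrt{w_d}}\Big\rceil\Big\},\qquad m=\Big\lceil\frac{M^2}{\ell^2p^2w_d}\Big\rceil.\tag{4}$$
For large $n$, the first round reads part of a single row. Both estimators return $1$ if a count vanishes.

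## 5 A Lower Bound for Regular Models

Let $\mathbb P_0$ be the Erdős–Rényi model in which the coarse entries are independent Bernoulli variables with mean $p$, and all fine entries are zero. This model does not involve a dimension.

**Theorem 1.** *For every $L\ge1$ there is $c=c(L)>0$ with the following property. Consider a regular model and an estimator of cost $Q$. Assume that $Q\,p_{\epsilon,1}\le c$, or that only the coarse matrix is read. Assume also one of the following:*

*(a) $Q\le c/(p\sqrt\gamma)$;*

*(b) $Q\le c\,(p^2\gamma)^{-2/3}$, $p\le L\gamma^4$, and the estimator is non-adaptive;*

*(c) $Q\le c/(np^2\gamma)$, $p\le L\gamma^4$, $\gamma_3\le L\gamma^{3/2}$, and $\max(\gamma_4,\gamma_5)\le L\gamma^2$.*

*Then the laws of the transcript under the model and under $\mathbb P_0$ are within total variation distance $1/5$.*

Part (a) needs nothing but regularity. It applies to every norm on a torus, and to spheres with any dimension and any connection radius.

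Showing that an algorithm learns nothing until it closes a cycle is a standard method in property testing; cf. Goldreich and Ron (2002). Growing a star to find a triangle in an Erdős–Rényi graph is also known; cf. Conlon et al. (2019).

The difficulty here is that almost all entries read are zeros, and these are dependent. Their joint probability is about $e^{-pQ}$, where $pQ$ can be exponential in the dimension or a power of $1/p$. We need a lower bound on this probability with small relative error, for every set of pairs that an estimator might choose.

## 6 The Optimal Cost of Estimating the Dimension

Let $R$ be the appropriate entry of the following table.

| | Coarse matrix only | Both matrices |
|---|---|---|
| Non-adaptive | $(p^2w_d)^{-2/3}$ | $2^d/p$ |
| Adaptive | $\dfrac1{p\sqrt{w_d}}+\dfrac1{np^2w_d}$ | $\min\Big\{\dfrac{2^d}p,\ \dfrac1{p\sqrt{w_d}}+\dfrac1{np^2w_d}\Big\}$ |

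**Theorem 2.** *There are absolute constants $\eta,c,C>0$ such that the following holds in each of the four settings, for all $n$, all $d\ge2$, and all $p$ satisfying (1).*

*(i) No estimator of cost at most $cR$ succeeds on $\mathcal E(d,p)$. This remains true if $F$ is known to be uniform and the dimension is known to be $d-1$ or $d$.*

*(ii) If $n^2\ge CR$, some estimator of cost at most $CR$ succeeds on $\mathcal E(d,p)$. It uses at most two rounds.*

**Remark 1.** For adaptive estimators with both matrices there are three regimes:
$$pR\asymp\begin{cases}2^d,&\lambda\le(2^dw_d)^{-1},\\ (\lambda w_d)^{-1},&(2^dw_d)^{-1}\le\lambda\le w_d^{-1/2},\\ d^{1/4}(4/3)^{d/4},&\lambda\ge w_d^{-1/2}.\end{cases}$$
The fine matrix helps only in the first regime, where the mean degree is at most of order $d^{1/2}3^{-d/2}$. For non-adaptive estimators it changes the power of $1/p$ from $4/3$ to $1$.

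**Remark 2.** Reading everything costs at most $n^2$. The smallest sample size at which the dimension can be estimated is therefore
$$n\asymp d^{1/6}(4/3)^{d/6}p^{-2/3}\ \text{ with one matrix},\qquad n\asymp2^{d/2}p^{-1/2}\ \text{ with two}.$$
The first formula is the trade-off requested by Atamanchuk et al. (2023), for flat tori and connection radii up to $1/10$.

**Remark 3.** The estimator of Serra and Mandjes reads $m_n$ rows chosen in advance. By Theorem 2 it cannot succeed unless $\lambda m_n\ge c\,2^d$, whatever bias correction is applied. The optimal adaptive rate grows far more slowly. At $d=15$, close to their estimates for handwritten digits, $2^d=32768$ while $w_d^{-1/2}<5$.

Related lower bounds are known on high-dimensional spheres. Bubeck et al. (2016) study the detection of geometry and the estimation of dimension from a whole graph, and Du et al. (2026) obtain sharp detection thresholds for sparse graphs. Brennan et al. (2021) treat Wishart matrices with a fixed set of observed entries. Bangachev and Bresler (2024) treat low-degree tests with non-adaptive edge queries. These works concern graphs that are nearly Erdős–Rényi. Under (1) the clustering coefficient is much larger than $p$, and our bounds cover all adaptive estimators.

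## 7 Unknown Norms and Arbitrary Distributions

### 7.1 Unknown Norms

Unlike the edge estimator, the triangle estimator uses knowledge of the metric. We now remove this knowledge. Let $\mathcal N(d,p)$ consist of the models with $F$ uniform on $\mathbb R^k/\mathbb Z^k$, $k\le d$, and $r$ induced by any norm whose ball of radius $2\epsilon$ has volume $p$ and lies in $[-1/10,1/10]^k$.

The following estimator looks for fine edges inside a coarse neighbourhood, and removes the selection bias by inverse probability weighting. It runs in stages $j=1,\dots,d$, always on unused points.

1. Take a centre and test points against it until $s_j=\lceil M(8/3)^{j/2}\rceil$ coarse neighbours are found.
2. Read all fine entries among these neighbours.
3. For each fine edge $e$ found, test points until one is a coarse neighbour of both ends of $e$. Let $N_e$ be the number of points tested.
4. Put $S_j=p\binom{s_j}2^{-1}\sum_eN_e$, and return $j$ if $S_j\ge\frac34\,2^{-j}$. Step 3 is interrupted as soon as this threshold is reached.

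**Theorem 3.** *Let $d\ge2$ and $0<p\le5^{-d}$. No estimator of cost at most $c\,(4/3)^{d/2}/p$ succeeds on $\mathcal N(d,p)$. If $n\ge C(8/3)^{d/2}/p$, the estimator above, stopped after $C(8/3)^{d/2}/p$ entries, succeeds on $\mathcal N(d,p)$.*

So this class is exponentially harder than the Euclidean one, but edge counting can still be beaten by the factor $(3/2)^{d/2}$.

### 7.2 Arbitrary Distributions

For a general distribution, the target of Serra and Mandjes is the scale-dependent dimension $d_\epsilon=\log_2(p_{2\epsilon,1}/p_{\epsilon,1})$. Let $\mathcal A(d,p)$ consist of all distributions on Euclidean spaces of any ambient dimension with $p_{2\epsilon,1}\ge p/2$ and $d_\epsilon\le d+1$. Here success means estimating $d_\epsilon$ to within $1/4$ with probability at least $3/4$.

**Theorem 4.** *Let $d\ge2$ and $0<p\le1/10$. Every estimator that succeeds on $\mathcal A(d,p)$ has cost at least $2^d/(16p)$. If $n\ge C2^d/p$, counting edges on disjoint pairs succeeds at cost $C2^d/p$.*

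## 8 Discussion

How far two-scale edge counting can be improved depends on what is known about the geometry. For arbitrary distributions it is optimal up to a constant. For locally flat Euclidean data it is optimal in sample size, and optimal in cost among non-adaptive methods. A second round of comparisons can make it exponentially cheaper, although exponential growth in the dimension cannot be avoided.

Two questions remain. The bounds in Theorem 3 do not match, and we do not know the optimal base for an unknown norm. Also, Theorem 1(a) holds on spheres with large connection radii, but we do not claim that it is sharp there.

## Appendix

### Proof of Theorem 1

By conditioning on its internal randomness, we may assume that the estimator is deterministic. If it uses both matrices, we reveal both entries of a pair at once. We may assume that no pair is read twice, and that $Q\le n^2$. Put $\rho=p_{\epsilon,1}/p$ if both matrices are used, and $\rho=0$ otherwise.

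Let $\tau$ be a transcript that is possible under $\mathbb P_0$. Let $G$ be the graph of pairs read with coarse entry $1$, let $K$ be its number of edges, and let $N$ be the set of pairs read with coarse entry $0$. Then $\mathbb P_0(\tau)=p^K(1-p)^{|N|}$.

If $G$ is a forest, let $W$ be the sum of $\gamma_j$ over the pairs in $N$ that are joined by a path in $G$, where $j$ is the length of the path. Otherwise let $W=0$. We first show that if $G$ is a forest, then
$$\frac{\mathbb P(\tau)}{\mathbb P_0(\tau)}\ge1-\rho K-W-C\big\{pK^2+p^2Q(K+1)+p^3Q^2+\gamma p^2Q^{3/2}\big\}.\tag{5}$$
Put $\Delta=2K+\sqrt{2Q}$. If $p\Delta>1/2$, then $pK>1/8$ or $p^2Q>1/32$, and (5) is trivial. So assume $p\Delta\le1/2$.

*Step 1: the vertices of the forest.* Call the endpoints of the edges of $G$ *anchors*. There are at most $2K$ of them. The edges of $G$ are all present with probability $p^K$. Condition on this event. By regularity, integrating out leaves gives the following:

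- an edge of $G$ is fine with probability $p_{\epsilon,1}/p$;
- two anchors at distance $j\ge2$ in $G$ are adjacent with probability $\gamma_j$;
- two anchors in different trees are adjacent with probability $p$.

By a union bound, the entries among anchors agree with $\tau$ with probability at least
$$p^K(1-\rho K-W-2pK^2).\tag{6}$$

*Step 2: the other vertices.* Fix arbitrary positions for the anchors, and call the other vertices *free*. Every graph with at most $Q$ edges has a vertex of degree at most $\sqrt{2Q}$. Repeatedly putting such a vertex last, we order the free vertices so that each has at most $\sqrt{2Q}$ partners in $N$ among the earlier free vertices.

For a free vertex $v$, let $N_v$ be the set of its partners in $N$ that are anchors or earlier free vertices. Let $D_v=|N_v|$, and let $H_v$ be the number of free vertices in $N_v$. Then
$$H_v\le\sqrt{2Q},\qquad D_v-H_v\le2K,\qquad D_v\le\Delta,\qquad\sum_vD_v\le|N|\le Q.$$
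Put $U_v=\bigcup_{u\in N_v}B(X_u)$ and $Y_v=F(U_v)\le pD_v\le1/2$.

Let $\mathbb P^*$ be the law under which the free points are drawn in order, each $X_v$ from $F$ conditioned to avoid $U_v$. This is sequential importance sampling, as in Rosenbluth and Rosenbluth (1955). The density of $\mathbb P^*$ with respect to the product measure is $\prod_v\mathbf 1\{X_v\notin U_v\}/(1-Y_v)$. By Jensen's inequality, the conditional probability that the remaining entries agree with $\tau$ is therefore
$$\mathbb E^*\prod_v(1-Y_v)\ge\exp\Big\{\sum_v\mathbb E^*\log(1-Y_v)\Big\}.\tag{7}$$
Under $\mathbb P^*$ each free point has conditional density at most $2$ given the earlier ones. So any $j$ free points have joint density at most $2^j$ with respect to $F^{\otimes j}$.

Let $b(x,y)=F\{B(x)\cap B(y)\}$. By regularity,
$$\int b(x,y)\,dF(y)=p^2\ \text{ for all }x,\qquad\iint_{x\sim y}b(x,y)\,dF(x)\,dF(y)=p^2\gamma_2.$$
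Let $u$ and $u'$ be free, with $u$ earlier. The conditional density of $X_{u'}$ is at least $1$ outside $U_{u'}$. Hence
$$\mathbb E^*b(X_u,X_{u'})\ge p^2-\sum_{t\in N_{u'}}\mathbb E^*\int_{B(X_t)}b(X_u,y)\,dF(y)\ge p^2(1-2\gamma-4p\Delta).$$
Indeed, by the density bound, the term $t=u$ is at most $2p^2\gamma_2$. A term with another free vertex $t$ is at most $4p^3$, and a term with an anchor $t$ is at most $2p^3$.

The density bound also shows that the balls around three free points have an intersection of expected measure at most $8p^3$. Apply the third Bonferroni inequality to the free vertices of $N_v$, and the union bound to its anchors. This gives
$$\mathbb E^*Y_v\le pD_v-\binom{H_v}2p^2(1-2\gamma-4p\Delta)+8\binom{H_v}3p^3.$$
For $0\le y\le1/2$ we have $\log(1-y)\ge-y-y^2/2-y^3$. We use $Y_v\le pD_v$ in the last two terms. The quadratic terms then nearly cancel, because $D_v^2/2-\binom{H_v}2\le(2K+1)D_v$. We obtain
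$$\mathbb E^*\log(1-Y_v)\ge-pD_v-D_v\big\{p^2(2K+1)+\gamma p^2\sqrt{2Q}+5p^3\Delta^2\big\}.$$
Since $e^{-p}\ge1-p$, the right side of (7) is at least
$$(1-p)^{|N|}\exp\big[-Q\{p^2(2K+1)+\gamma p^2\sqrt{2Q}+5p^3\Delta^2\}\big].$$
This holds for all positions of the anchors. Multiplying by (6), and using $\Delta^2\le8K^2+4Q$ and $pK\le1/4$, proves (5).

*Step 3: averaging over transcripts.* Put $\kappa=pQ$. Under $\mathbb P_0$ each new answer is $1$ with probability $p$, independently of the past. So $K$ is stochastically dominated by a $\mathrm{Bin}(Q,p)$ variable.

A cycle can only be closed by reading a pair whose two vertices already lie on edges of $G$. At most $2K^2$ such pairs are read, so $G$ contains a cycle with probability at most $2p\,\mathbb E_0K^2$.

The total variation distance is $\sum_\tau\{\mathbb P_0(\tau)-\mathbb P(\tau)\}_+$. By (5) it is at most
$$\rho\kappa+\mathbb E_0\min(W,1)+C\big\{p\kappa+p\kappa^2+\gamma p^2Q^{3/2}\big\}.\tag{8}$$
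By assumption $\rho\kappa\le c$, and also $p\kappa\le(p\kappa^2)^{1/2}$. We show that the other terms tend to zero with $c$, uniformly for fixed $L$.

*Step 4: the three cases.* In case (a), a path of length at least two in a forest is determined by its two end edges. By (2), $W\le\gamma\binom K2$, so $\mathbb E_0W\le\gamma\kappa^2\le c^2$. Also $p\kappa^2\le\gamma\kappa^2$, and $\gamma p^2Q^{3/2}=\gamma p^{1/2}\kappa^{3/2}\le(\gamma\kappa^2)^{3/4}$. This settles (a).

In cases (b) and (c) we have, for $c\le1$,
$$Q\le c^{2/3}(p^2\gamma)^{-2/3}.$$
In case (c) this follows from $Q^3\le n^2\cdot c^2/(np^2\gamma)^2$. Thus $\gamma p^2Q^{3/2}\le c$, and $p\kappa^2\le c^{4/3}(p/\gamma^4)^{1/3}\le c^{4/3}L^{1/3}$. It remains to bound $W$.

In case (b), let $J$ be the adjacency matrix of the fixed graph of pairs that are read. In that graph, the number of paths of length $j$ with adjacent ends is at most $\operatorname{tr}J^{j+1}\le(\operatorname{tr}J^2)^{(j+1)/2}\le(2Q)^{(j+1)/2}$. For small $c$ we have $p\sqrt{2Q}=\sqrt{2p\kappa}\le1/2$, so
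$$\mathbb E_0W\le\gamma\sum_{j\ge2}p^j(2Q)^{(j+1)/2}\le C\gamma p^2Q^{3/2}\le Cc.$$

In case (c), the assumption on $Q$ reads $\gamma\kappa\lambda\le c$. Let $P_j$ be the number of paths of length $j$ in $G$, and charge each path to the first of its edges to be read. A given pair lies on at most $jn^{j-1}$ paths of length $j$ in the complete graph. Given the past, a path with all edges unread is present under $\mathbb P_0$ with probability $p^j$. Hence
$$\mathbb E_0P_j\le j\kappa\lambda^{j-1}.$$
If $\lambda\le1/2$, summing over $j\ge2$ gives $\mathbb E_0W\le6\gamma\kappa\lambda\le6c$.

If $\lambda>1/2$, then $\mathbb E_0(\gamma K)\le2c$ and $\mathbb E_0(\gamma P_2)\le2c$. Suppose that $G$ is a forest, and root its trees. An edge with parent $u$ and child $v$ is the middle edge of $(\deg u-1)(\deg v-1)$ paths of length three. Here $\deg u-1\le\sqrt{2P_2}$, and $\deg v-1$ is the number of children of $v$. Therefore $P_3\le K\sqrt{2P_2}$.

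There are at most $K^2$ longer paths. So (2) and the assumptions give
$$W\le\gamma P_2+L(\gamma K)\sqrt{2\gamma P_2}+L(\gamma K)^2.$$
By Markov's inequality, $\gamma K$ and $\gamma P_2$ are both at most $\sqrt c$ with probability at least $1-4\sqrt c$. Thus $\mathbb E_0\min(W,1)\le CL\sqrt c$.

In all three cases, (8) is at most $1/5$ for small $c$. ∎

### Proof of Theorem 2

*Lower bounds.* Consider the uniform model in dimension $k\in\{d-1,d\}$. Since $2\epsilon\le1/10$, closed walks of at most six steps lift to closed walks in $\mathbb R^k$. For $j\le5$ and $t>0$, with $x_0=x_{j+1}=0$,
$$\gamma_j=V_k^{-j}\int\prod_{i=0}^j\mathbf 1\{|x_i-x_{i+1}|\le1\}\,dx_1\cdots dx_j\le V_k^{-j}e^{(j+1)t}\Big(\frac\pi t\Big)^{jk/2}(j+1)^{-k/2}.$$
Here we used $\mathbf 1\{|x|\le1\}\le e^{t(1-|x|^2)}$ and evaluated the Gaussian convolution. Take $t=jk/\{2(j+1)\}$. Stirling's formula gives $V_k\ge(Ck)^{-1/2}(2\pi e/k)^{k/2}$, and so
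$$\gamma_j\le(Ck)^{j/2}\big\{(j+1)^{j-1}/j^j\big\}^{k/2}.$$
For $j=3,4,5$ the bracket equals $16/27$, $125/256$ and $1296/3125$. The first is less than $(3/4)^{3/2}$, and the other two are less than $(3/4)^2$. By (3),
$$\gamma_3\le Cw_k^{3/2},\qquad\max(\gamma_4,\gamma_5)\le Cw_k^2,\qquad\gamma\asymp w_k\asymp w_d.$$
The numbers $V_d$ are bounded, so (1) gives $p\le C\,10^{-d}$. It follows that $p\le C\gamma^4$ and $2^d/p\le C(p^2w_d)^{-2/3}$. Finally, $p_{\epsilon,1}=2^{-k}p$.

If $Q\le cR$, Theorem 1 therefore applies in both dimensions with an absolute constant $L$. We use (b) in the non-adaptive settings. In the adaptive settings we use (a) or (c), according to which of $1/(p\sqrt{w_d})$ and $1/(np^2w_d)$ is larger.

The two laws of the transcript are then within distance $2/5$ of each other. Success in both dimensions requires distance at least $1/2$. This proves (i).

*The edge estimator.* In a model of dimension $k$, the probabilities $p_{2\epsilon,1}$ and $p_{\epsilon,1}$ are within a factor $1+\eta$ of $p\int f^2$ and $2^{-k}p\int f^2$, respectively. Edges without a common vertex are independent. Since $1/2\le f\le2$, each edge count has relative variance at most $C\{2^k/(s^2p)+1/s\}$.

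Take $s=\lceil M(2^d/p)^{1/2}\rceil$. By Chebyshev's inequality the estimator succeeds for large $M$ and small $\eta$. It is non-adaptive, costs at most $C2^d/p$, and needs only $n^2\ge C2^d/p$.

*The triangle estimator.* Let $\phi(u)$ be the fraction of the unit ball of $\mathbb R^k$ covered by its translate by $u$, and let $Z$ be uniform in that ball. Then $\mathbb E\phi(Z)=w_k$. We first show that
$$\mathbb E\phi(Z)^2\le Cw_k^2.\tag{9}$$
For $a=|u|\in[1/2,1]$,
$$\phi(u)=\frac{\int_{a/2}^1(1-t^2)^{(k-1)/2}dt}{\int_0^1(1-t^2)^{(k-1)/2}dt}\le Ck^{-1/2}(1-a^2/4)^{k/2},$$
as one sees by inserting the factor $4t\ge1$ in the numerator. The function $a(1-a^2/4)$ has derivative at least $1/4$ on $[0,1]$, and equals $3/4$ at $a=1$. Hence
$$\mathbb E\phi(Z)^2\le2^{-k}+C\int_{1/2}^1\{a(1-a^2/4)\}^k\,da\le Ck^{-1}(3/4)^k,$$
which is (9).

Assume that $n^3p^2w_d$ exceeds a large constant depending on $M$. The choice (4) then gives
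$$m\le\ell\le n/2,\qquad m\ell^2p^2w_d\ge M^2,\qquad\ell^2p\ge m\ell p\ge M/2.\tag{10}$$
The last inequality uses $\ell p\le2M/\sqrt{w_d}$.

Condition on the centres $x_1,\dots,x_m$, and put $\mu=\binom\ell2p^2\sum_if(x_i)^2\asymp m\ell^2p^2$. The conditional means of $\Lambda$ and $T$ are within a factor $(1+\eta)^2$ of $\mu$ and $w_k\mu$.

The count $T$ is the sum over pairs of leaves of the kernel $h(y,z)=\mathbf 1\{y\sim z\}\sum_i\mathbf 1\{y,z\in B(x_i)\}$. Let $Y,Y',Y''$ be three leaves. The expected conditional variance of $T$ is at most
$$\ell^2\,\mathbb Eh(Y,Y')^2+\ell^3\,\mathbb Eh(Y,Y')h(Y,Y'').$$
Since $f\le2$, a given triangle is present with probability at most $Cp^2w_k$. Two triangles sharing only a vertex are present with probability at most $Cp^4w_k^2$. Two sharing an edge are present with probability at most $Cp^3\mathbb E\phi(Z)^2\le Cp^3w_k^2$. Separating equal and distinct centres, the last display is at most
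$$C\ell^2(mp^2w_k+m^2p^3w_k^2)+C\ell^3(mp^3w_k^2+m^2p^4w_k^2).$$
After division by $(m\ell^2p^2w_k)^2$ this becomes
$$C\Big\{\frac1{m\ell^2p^2w_k}+\frac1{\ell^2p}+\frac1{m\ell p}+\frac1\ell\Big\}\le CM^{-1/2},$$
by (10) and $w_k\ge w_d$. The same calculation applies to $\Lambda$, with $w_k$ replaced by $1$.

For large $M$ and small $\eta$, the ratio $T/\Lambda$ is thus within any prescribed relative error of $w_k$ with probability at least $9/10$. Since $\sup_jw_{j+1}/w_j<1$, the estimator then returns $k$.

With $M$ fixed, the first round costs
$$m\ell\le\ell+\frac{M^2}{\ell p^2w_d}\le C\Big(\frac1{p\sqrt{w_d}}+\frac1{np^2w_d}\Big).$$
The second round costs at most $\Lambda$, and $\mathbb E\Lambda\le Cm\ell^2p^2\le Cm\ell$, because $p\le C\sqrt{w_d}$. Stopping this round at ten times that bound adds at most $1/10$ to the probability of error. The condition $n^2\ge C/(np^2w_d)$ gives the lower bound on $n^3p^2w_d$ assumed above.

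For a non-adaptive version, read all coarse entries among the first $n_0=\lceil C(p^2w_d)^{-1/3}\rceil$ points, and apply the estimator with $n_0$ in place of $n$. This costs at most $C(p^2w_d)^{-2/3}$. Choosing the cheaper admissible estimator in each setting proves (ii). ∎

### Proof of Theorem 3

For the lower bound, take the maximum norm in dimension $k\in\{d-1,d\}$. These models belong to $\mathcal N(d,p)$ because $p\le5^{-d}$. A sum of two independent uniform variables on $[-1,1]$ lies in $[-1,1]$ with probability $3/4$, and a sum of three does so with probability $2/3$. Hence $\gamma_2=(3/4)^k$ and $\gamma_3=(2/3)^k$. Since $p_{\epsilon,1}=2^{-k}p$, Theorem 1(a) gives the claim as before.

For the upper bound, suppose first that the supply of points is unlimited. Define every $S_j$ as if step 3 were run to its end, which does not change the output. Let $B\subset\mathbb R^k$ be the ball of radius $2\epsilon$, and let $b(v)$ be the volume of $B\cap(B+v)$. If $v\in B/2$, this intersection contains $v/2+\frac34B$. So $p/b(v)\le(4/3)^k$ on $B/2$.

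Relative to the centre, the neighbours $Z_1,Z_2,\dots$ are independent and uniform on $B$. The difference $Z_1-Z_2$ has density $b(v)/p^2$, and the pair is a fine edge exactly when this difference lies in $B/2$. Given the difference $v$, the count $N_e$ is geometric with mean $1/b(v)$ and second moment at most $2/b(v)^2$.

Let $\xi_{12}=pN_e$ if $e=\{1,2\}$ is a fine edge, and $\xi_{12}=0$ otherwise. Then
$$\mathbb E\xi_{12}=\int_{B/2}\frac{b(v)}{p^2}\cdot\frac p{b(v)}\,dv=2^{-k},\qquad\mathbb E\xi_{12}^2\le2(4/3)^k2^{-k}.$$
Given $Z_1$, the pair is fine with probability at most $2^{-k}$, so $\mathbb E(\xi_{12}\mid Z_1)\le(2/3)^k$. It follows that $\mathbb E\xi_{12}\xi_{13}\le3^{-k}$. Disjoint pairs are independent, and therefore
$$\mathbb ES_j=2^{-k},\qquad\operatorname{Var}S_j\le C\big\{(2/3)^k/s_j^2+3^{-k}/s_j\big\}.$$

A wrong decision at a stage $j\le k$ requires $|S_j-2^{-k}|\ge2^{-j}/4$. By Chebyshev's inequality and $4/3<(8/3)^{1/2}$, this has probability at most $C(2/3)^{k-j}/M$. For large $M$, the sum over $j\le k$ is at most $1/10$.

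The expected cost of stage $j$ is at most
$$C\big(s_j/p+s_j^2+s_j^22^{-j}/p\big)\le CM^2(8/3)^{j/2}/p,$$
where the last term on the left comes from the interruption rule. The sum over $j\le d$ is at most $CM^2(8/3)^{d/2}/p$. Stopping at ten times this bound adds at most $1/10$ to the probability of error. The number of points used is at most twice the number of entries read, so the stated sample size suffices. ∎

### Proof of Theorem 4

On $s$ disjoint pairs the two edge counts are binomial, and $p_{\epsilon,1}\ge2^{-d-2}p$. Chebyshev's inequality with $s=\lceil C2^d/p\rceil$ gives the upper bound.

For the lower bound, fix $k\in\{d-1,d\}$ and put $g=1+\lfloor(2^k-1)/p\rfloor\ge2^{d-2}/p$. Take orthonormal vectors $e_a$ and $e_{a,i}$, for $a\le g$ and $i\le I$, and set
$$z_{a,i}=\epsilon\sqrt{3/2}\,e_a+\epsilon\sqrt{1/2}\,e_{a,i}.$$
Points in the same group $a$ are at distance $\epsilon$, and points in different groups are at distance $2\epsilon$. Their Gram matrix is positive definite.

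Mark every pair of points independently with probability $p$. Slightly decrease the Gram entry of each unmarked pair from different groups, so that the matrix stays positive definite. In the resulting Euclidean configuration these pairs are more than $2\epsilon$ apart, and all other distances are unchanged. Let $F$ be uniform on this configuration.

Now let $I\to\infty$ with $n$ fixed. We have $p_{\epsilon,1}=1/g$, and $p_{2\epsilon,1}\to1/g+p(1-1/g)$ in probability. The ratio of the two tends to $1+p(g-1)\in(2^k-p,2^k]$. So with probability tending to one, $F\in\mathcal A(d,p)$ and $|d_\epsilon-k|<1/10$.

The sampled points are distinct with probability tending to one. In that case their marks are independent Bernoulli variables, independent of the group labels. Run the estimator on the marks alone, with all fine entries zero. This produces a transcript with law $\mathbb P_0$. It is the true transcript unless some pair read lies within one group, which has probability at most $Q/g+o(1)$.

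The laws of the transcript for $k=d-1$ and $k=d$, averaged over $F$, are therefore within distance $8pQ2^{-d}+o(1)$. A successful estimator forces this distance to be at least $1/2-o(1)$. Hence $Q\ge2^d/(16p)$. ∎
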